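# On the Convergence of Greedy Decision Trees under Important Attribute Evaluation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for greedily grown decision trees have rested on structural assumptions about the target, such as additivity or sufficient impurity decrease. We obtain a polynomial rate without them. The setting has two classes and a fixed number of numerical attributes. Both class densities on the unit cube are bounded away from zero and infinity and are Hölder continuous in $L^1$. We show that binary splitting by *information gain*, *gini index*, or *normalized distance* makes the cell of a typical instance polynomially small along every attribute. When splitting stops at $n^\beta$ examples, for a small $\beta>0$, the expected excess error is $O(n^{-c})$. In particular, these methods learn every decision tree on a fixed number of uniform attributes, under a fixed positive rate of class noise, from polynomially many examples. The result fails for *gain ratio*, although that function is well-behaved. On one noisy checkerboard in the plane, no pruning of its tree by subtree replacement approaches the Bayes error.

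## 1 Introduction

A top-down decision tree learner divides its sample along one attribute at a time. An *evaluation function* ranks the candidate cuts, the best one is taken, and the process is repeated in both parts. The purpose of the ranking is that the finished tree should classify future instances accurately.

Evaluation functions have mostly been judged by what they do in a single node. Fayyad and Irani [8] proved that information gain attains its optimum on a boundary point. Elomaa and Rousu [6, 7] called functions with this property *well-behaved* and showed that gain ratio and normalized distance have it too. They regarded the property as necessary for good behavior but not sufficient, and they doubted the preference of gain ratio for uneven cuts. It remained open which of these functions lead to an accurate tree.

The classical consistency theorems require the cells of the tree to shrink in every direction [2, 5]. A greedy learner has no visible reason to bring this about. If two attributes matter only through their exclusive-or, neither shows any gain, and the learner might spend its whole sample on a third one.

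Existing analyses exclude this situation by assumption. Kearns and Mansour [10] assume a weakly predictive test in each node, and Blanc, Lange, and Tan [1] a monotone target. Scornet, Biau, and Vert [19] prove consistency for additive targets, and Klusowski and Tian [12] obtain a logarithmic rate for them. Polynomial rates are known under *sufficient impurity decrease*, which asks that in every box some cut removes a fixed share of the remaining variation [4, 16, 21]. On the negative side, greedy trees need very large samples for exclusive-or among many Boolean attributes [20]. Their tendency to cut near the ends of a range also prevents polynomial rates in the supremum norm [3].

This paper shows that sampling noise makes the learner cut along every attribute often enough. For two classes, a fixed number of attributes, and the regular noisy distributions of Section 2, we prove a polynomial rate in the mean error with no structural assumption. Section 3 states the result for a class of evaluation functions that includes information gain, gini index, and normalized distance. Sections 4 and 5 prove it. Finally, Section 6 shows that gain ratio is inconsistent on a distribution of the same kind.

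## 2 Growing trees on numerical attributes

We have $n$ independent examples $(X,Y)$, with $X\in(0,1]^d$ and $Y\in\{0,1\}$. The *class densities* $f_0,f_1$ satisfy $\Pr(X\in S,\,Y=y)=\int_S f_y$, and $\eta=f_1/(f_0+f_1)$ is the class probability.

**Definition 1** Let $0<\gamma<1$, $0<\alpha\le1$, and $A\ge1$. A distribution is *$(\gamma,\alpha,A)$-regular* if $\gamma\le f_0,f_1\le1/\gamma$ and, for every attribute $i$ and every $t\in(0,1)$,
$$\sum_{y=0}^1\int_{x_i\le 1-t}|f_y(x+te_i)-f_y(x)|\,dx\le At^\alpha .$$

The lower bound on the densities means that the classes are noisy everywhere. The attributes may be dependent. The integral condition holds for Hölder continuous densities, and it also permits jumps. Densities that are constant on the leaves of a tree with $s$ leaves satisfy it with $\alpha=1$ and $A=2s/\gamma$.

A *box* $B$ is a product of intervals $(a,b]$, called its *sides*. We write $\ell_i(B)$ for the length of side $i$, $|B|$ for the volume, and $|B|_i=|B|/\ell_i(B)$ for the volume of the cross-section. The *nominal size* of $B$ is $n|B|$. The box holds $N(B)$ examples, $N_y(B)$ of them from class $y$, and its *frequency* is $q(B)=N_1(B)/N(B)$.

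A *cut* of $B$ is a test $x_i\le T$, where $T$ is the value of attribute $i$ in an example of $B$, other than the largest value. An evaluation function $F$ scores a cut by the class counts of its two parts. The *tree of $F$* has the unit cube as its root and splits every impure node by a cut of maximal score. Ties are broken by a fixed order on the pairs $(i,T)$. The nodes that contain a point $x$ form the *branch* of $x$.

For a cut of $B$ into $P$ and $P'$, define $G\ge0$ by
$$G^2=\frac{N(P)N(P')}{N(B)}\,(q(P)-q(P'))^2 .$$
We use two equivalent forms,
$$G^2=\frac{N(B)}{N(P')}\,N(P)\,(q(P)-q(B))^2=\min_\mu\sum_{R\in\{P,P'\}}N(R)\,(q(R)-\mu)^2, \tag{1}$$
where the minimum is attained at $\mu=q(B)$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$ or $A$, and they depend on the distribution only through $d,\gamma,\alpha$. We take $n$ large. An event is *negligible* if its probability is at most $CAn^{-c}$.

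Let $\mathcal E$ be the event that, for all boxes $B$ and both classes,
$$|N_y(B)-\mathbb E N_y(B)|\le C\bigl(\sqrt{n|B|\log n}+\log n\bigr).$$
Its complement is negligible. This follows by applying Bernstein's inequality to the boxes with corners on a grid of mesh $1/n$ and enclosing every box between two of them. On $\mathcal E$, every box of nominal size at least $\log^2n$ satisfies
$$\gamma\, n|B|\le N(B)\le 3n|B|/\gamma,\qquad \gamma^2/4\le q(B)\le1-\gamma^2/4. \tag{2}$$
In particular, such a node is impure and gets split.

## 3 Quadratic evaluation functions

The property we need is that $F$ ranks cuts in the same way as $G$, up to a constant factor.

**Definition 2** An evaluation function $F$ is *quadratic* if for every $\delta>0$ there is a $K\ge1$ with the following property. For any two cuts of a node with frequency in $[\delta,1-\delta]$, if the first has no higher score than the second, then its value of $G$ is at most $K$ times that of the second.

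Let $\phi$ be an impurity measure that is continuous on $[0,1]$ and has a continuous, negative second derivative on $(0,1)$. Put $D_\phi(p,q)=\phi(q)+\phi'(q)(p-q)-\phi(p)$. The impurity decrease of a cut, multiplied by $N(B)$, equals $\sum_{R\in\{P,P'\}} N(R)D_\phi(q(R),q(B))$. The ratio $D_\phi(p,q)/(p-q)^2$ extends to a positive continuous function on $[0,1]\times[\delta,1-\delta]$. By (1), the impurity decrease is therefore within constant factors of $G^2/N(B)$. This covers information gain and gini index.

The normalized distance criterion [15] maximizes information gain divided by the joint entropy of class and part. For a binary cut, that denominator lies between the class entropy and two bits. It thus changes only the constants.

**Theorem 1** *Information gain, gini index, and normalized distance are quadratic.* □

Stop the growth of the tree at nodes that hold at most $n^\beta$ examples. Let $B(x)$ be the resulting leaf that contains $x$, and put $\hat\eta(x)=q(B(x))$. The following is our main result.

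**Theorem 2** *Fix $d,\gamma,\alpha$ and a quadratic evaluation function. There is a $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, there are $c,C>0$ for which the following hold. For every $n$, every $(\gamma,\alpha,A)$-regular distribution, and an independent instance $X$:*

1. *with probability at least $1-CAn^{-c}$, the leaf $B(X)$ has nominal size at least $n^c$ and all its sides have length at most $n^{-c}$;*
2. *$\mathbb E|\hat\eta(X)-\eta(X)|\le CAn^{-c}$.*

The expected error of majority voting exceeds the Bayes error by at most $2\,\mathbb E|\hat\eta(X)-\eta(X)|$, so it converges at the same rate.

Suppose next that $X$ is uniform and that the class is given by a decision tree with $s$ leaves and then flipped with probability $\nu$. This distribution is $(\nu,1,2s)$-regular. The learned tree can disagree with the target only where $|\hat\eta-\eta|\ge1/2-\nu$.

**Corollary 3** *Fix $d$, a noise rate $\nu\in(0,1/2)$, a quadratic evaluation function, and a sufficiently small $\beta>0$. For every target tree with $s$ leaves on uniform attributes, $(Cs/\varepsilon)^{1/c}$ examples suffice to make the expected disagreement between the learned tree and the target at most $\varepsilon$.* □

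## 4 Noise forces cuts along every attribute

In this section the point $x$ is fixed, and $K$ is the constant of Definition 2 for $\delta=\gamma^2/4$.

The argument has two steps. A face of the node that advances toward $x$ must cross places where the noise is small on all scales. The cuts that cross them have bounded $G$. Whenever the winning cut has bounded $G$, an attribute that has been left alone had a fair chance of winning instead. Hence no attribute can be left alone for long.

Fix one of the $2d$ *faces*, that is, the lower or upper end of some side $i$. For a box $B\ni x$, let $D(B)$ be the distance from $x$ to this face. Let $w(B)=nD(B)|B|_i$ be the nominal size of the slab between them. Put $\Lambda=2^{300d^2}$ and $\omega=1+4/\alpha$. The parameters $m$ and $L$ always satisfy $n^a\le2^m\le L\le n^{1/5}$ for a fixed $a>0$, on which the constants may depend.

**Definition 3** An *$(m,L)$-approach* of the face is a sequence of nodes $B_1\supset B_1'\supseteq B_2\supset B_2'\supseteq\dots\supseteq B_m\supset B_m'$ on the branch of $x$ such that

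- (a) $D(B_t')\le D(B_t)/8$ and $|B_t'|\ge|B_t|/\Lambda$ for all $t$;
- (b) $w(B_m)\ge\Lambda^{-m}w(B_1)$ and $|B_m|\ge\Lambda^{-m}|B_1|$;
- (c) $2^m\le w(B_m)$, $\;w(B_1)\le L$, and $D(B_1)\le L^{-\omega}$.

Condition (c) makes the slab so thin that attribute $i$ carries no signal within it. To be precise, let
$$H=\Bigl\{z\in(0,1]^d: n\prod_j|z_j-x_j|\le L^2\Bigr\},\qquad H_i=\{z\in H:|z_i-x_i|\le L^{1-\omega}\}.$$
Let $z^{(i)}$ be $z$ with its $i$th coordinate replaced by $x_i$. We call $x$ *$L$-smooth* if, for all $i$,
$$n\sum_y\int_{H_i}|f_y(z)-f_y(z^{(i)})|\,dz\le1 .$$

The differences $x-z$ allowed in $H$ fill a volume of at most $CL^2(\log n)^d/n$. Integrate over $z$ with the difference held fixed. Definition 1 then bounds the average of the left side over $x$ by $CAL^{2+\alpha(1-\omega)}(\log n)^d=CAL^{-2}(\log n)^d$. Markov's inequality gives the following.

**Lemma 1** *A uniformly random point is $L$-smooth outside a negligible event.* □

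We measure the noise in a set $S$ by its *discrepancy*
$$\Delta(S)=\sup_{\text{boxes }R}\ \sum_y|N_y(R\cap S)-\mathbb EN_y(R\cap S)| ,$$
which is subadditive over disjoint sets. In the *Poisson model*, the two classes form independent Poisson processes with intensities $nf_0$ and $nf_1$. Disjoint sets then have independent discrepancies.

Kiefer [11] proved that the empirical distribution function of $k$ independent, identically distributed points in $\mathbb R^d$ deviates from the true one by more than $r/\sqrt k$ with probability at most $C_de^{-r^2}$. Apply this given the two class counts in $S$, and then average over the Poisson counts. In the Poisson model we obtain a constant $C_0$ such that
$$\mathbb E\exp\bigl(\Delta(S)/\sqrt\lambda\bigr)\le C_0\qquad\text{whenever }\lambda\ge\max(1,n|S|). \tag{3}$$

Consider a box $O\times Z$, where $Z$ is its side $i$. A point $z$ in the middle half of $Z$ is a *$u$-barrier* if
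$$\Delta(O\times[z-s,z+s])\le u\sqrt{\max(1,n|O|s)}\qquad\text{for all }s\le|Z|/4 .$$
Barriers are analogues of Kahane's slow points of Brownian motion [9].

**Lemma 2** *For every $p>0$ there is a $u$ such that, in the Poisson model, any given box has a $u$-barrier with probability at least $1-p$.*

**Proof** Let $s_k=2^{-k}|Z|/4$, and let $k^*\ge0$ be the first index with $n|O|s_k\le1$. Around $z$ define disjoint *rings* with cross-section $O$. For $0\le k<k^*$, ring $k$ consists of the points whose $i$th coordinate is at a distance in $(s_{k+1},s_k]$ from $z$. Ring $k^*$ consists of those within distance $s_{k^*}$.

Let $\mathcal A(z)$ be the event that every ring $k$ has discrepancy at most $u_0\sqrt{\max(1,n|O|s_k)}$. Summing a geometric series shows that $z$ is then a $6u_0$-barrier. By (3), each ring meets its bound with probability at least $1-\delta$, where $\delta\to0$ as $u_0\to\infty$.

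Let $|z-z'|=t$. Discard the rings of $z'$ with $s_k>t/4$; there are at most $1+\log_2(|Z|/t)$ of them. The other rings of $z'$ meet at most two rings of $z$, which we also discard. All remaining rings are disjoint, so
$$\Pr(\mathcal A(z)\cap\mathcal A(z'))\le\Pr(\mathcal A(z))\Pr(\mathcal A(z'))\,(1-\delta)^{-3-\log_2(|Z|/t)} .$$
Let $W$ be the average of $\mathbf 1_{\mathcal A(z)}/\Pr(\mathcal A(z))$ over the middle half of $Z$. Then $\mathbb EW=1$, and $\mathbb EW^2$ is bounded by a function of $\delta$ alone that tends to 1 as $\delta\to0$. The claim follows from $\Pr(W>0)\ge1/\mathbb EW^2$. □

Given a constant $U$, call a node *quiet* if the cut chosen in it has $G\le U$. For an approach, let $r_t$ be the power of two with $4r_t\le D(B_t)<8r_t$. By (a), $D(B'_t)<r_t$ and $r_{t+1}\le r_t/8$.

**Lemma 3** *There is a constant $U$ for which the following holds for each $L$-smooth $x$, outside a negligible event. In every $(m,L)$-approach, for at least $m/2$ indices $t$, the branch has a quiet node $V$ with $B_t\supseteq V\supset B_t'$ and $r_t<D(V)<8r_t$.*

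**Proof** We treat the lower end of side $i$; the upper end is symmetric. Let $O_t$ be the product, over $j\ne i$, of the intervals $(x_j-h,x_j+h]\cap(0,1]$, where $h$ is the least power of two not below $\ell_j(B_t)$. Put $\Theta=192K^2/\gamma^2$ and
$$\lambda_t=nr_t|O_t|,\qquad Z_t=(x_i-2r_t,\,x_i-r_t],\qquad E_t=O_t\times\bigl((x_i-8r_t,\,x_i+\Theta r_t]\cap(0,1]\bigr).$$
The boxes $E_t$ are nested, the intervals $Z_t$ are disjoint, and $\lambda_{t+1}\le\lambda_t/8$. By (c), $\lambda_m\ge1$ and $E_1\subseteq H_i$.

Call the sequence $(r_t,O_t)_{t\le m}$ the *pattern* of the approach. It is determined by $d$ monotone sequences of integer exponents. Each has $O(\log n)$ possible first terms by (c), and changes in total by at most $m\log_2\Lambda+1$ by (b). So there are at most $(C\log n)^d(2\Lambda)^{dm}$ patterns.

Call $t$ *favorable* if $\Delta(E_t)\le u\sqrt{\lambda_t}$ and $O_t\times Z_t$ has a $u$-barrier. Fix a pattern and work in the Poisson model. By Lemma 2 and independence, more than $m/4$ barriers are missing with probability at most $2^mp^{m/4}$.

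The variables $\xi_t=\Delta(E_t\setminus E_{t+1})/\sqrt{\lambda_t}$, with $E_{m+1}=\emptyset$, are independent. Subadditivity gives $\sum_t\Delta(E_t)/\sqrt{\lambda_t}\le2\sum_t\xi_t$. By (3), more than $m/4$ of the bounds on $\Delta(E_t)$ fail with probability at most $C_0^m\exp(-um/(8\sqrt{\Theta+8}))$.

Choose $p$ small and then $u$ large, so that the two probabilities sum to at most $2^{-m}(2\Lambda)^{-dm}$. Then, outside a negligible event, every pattern has at least $m/2$ favorable indices. This statement concerns only the examples in $H$. By Le Cam's inequality [13], their law is within total variation distance $n\Pr(X\in H)^2\le n^{-1/6}$ of the Poisson model. So the statement also holds for the actual sample.

Now assume $\mathcal E$. Let $t$ be favorable, with barrier $z$, and write $r=r_t$. Between $B_t$ and $B'_t$ the face passes $z$. Let $V$ be the node whose cut moves it from a position $a_0<z$ to $T\ge z$. Then $r<D(V)<8r$.

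Let $Q$ be the cross-section of $V$. By (a), $|Q|\ge4^{-d}|O_t|/\Lambda$. Let $\mu$ be the ratio of the integrals of $f_1$ and of $f_0+f_1$ over $Q\times\{x_i\}$. We claim that there is a constant $u'$ such that
$$\sqrt{N(R)}\,|q(R)-\mu|\le u' \tag{4}$$
for every box $R=Q\times I\subseteq E_t$ that holds an example and has either $|I|\ge r/\Lambda$ or $z$ in the closure of $I$.

To see this, put $\lambda=\max(1,n|O_t||I|)$. In both cases favorability gives $\Delta(R)\le u\sqrt{\Lambda\lambda}$. We also have $N(R)\ge1$ and $N(R)\ge2\gamma n|Q||I|-\Delta(R)$, so $\lambda\le CN(R)$. Since $x$ is $L$-smooth, $|N_1(R)-\mu N(R)|\le\Delta(R)+1$. This proves (4).

The part $P=Q\times(a_0,T]$ removed from $V$ satisfies (4). Suppose first that side $i$ of $V$ ends at or before $x_i+\Theta r$. The other part contains $B_t'$, so its side $i$ has length at least $r/\Lambda$, and it satisfies (4) as well. By (1), $G^2\le2u'^2$.

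Otherwise, compare the chosen cut with the one that separates $P_0=Q\times(a_0,x_i+\Theta r/2]$, and let $G_0$ be its value. By (2), both parts of that cut hold examples, and $N(P_0)\ge4K^2N(P)$. Put $b=\sqrt{N(P)}\,|q(V)-\mu|$. By (1) and (4),
$$G\le\sqrt2\,(b+u'),\qquad G_0\ge2Kb-u' .$$
Since $F$ is quadratic, $G_0\le KG$. Hence $b\le5u'$ and $G\le9u'$. We take $U=9u'$. □

For the second step, we grow the branch without looking at some of the attribute values. Tan, Klusowski, and Balasubramanian [20] use a related comparison with a sample from which an attribute has been dropped. Here we hide the values only within certain intervals, and only for a limited time.

Fix an attribute $j$, and define the *bands* $I_k=(x_j+2^{-k},\,x_j+2^{1-k}]$ for $k\ge1$. Their mirror images below $x_j$ are handled in the same way.

A *plan* assigns to each of finitely many bands $I_k$ a nonrandom family $\mathcal G_k$ of boxes that is closed under enlargement. The branch *obeys* the plan if none of its nodes in $\mathcal G_k$ is cut along $j$ at a threshold in $I_k$.

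A *trial* is a pair $(V,k)$ such that

- $V$ is a quiet node of the branch and belongs to $\mathcal G_k$;
- $I_k$ lies in side $j$ of $V$, within distance $9\cdot2^{-k}$ of one end of that side;
- the band has nominal size $\lambda=n2^{-k}|V|_j\ge\log^2n$ in $V$.

A set of trials is *separated* if, for any two with the same $k$, the values of $|V|_j$ differ by a factor of at least 4.

**Lemma 4** *There is a constant $c_0>0$ such that, for every plan and every $h$, the probability that $\mathcal E$ holds, the branch obeys the plan, and there is a separated set of $h$ trials is at most $e^{-c_0h}$.*

**Proof** Reveal the whole sample except the positions along $j$ of the examples that lie in the bands of the plan. For each of these examples, reveal only its band. The hidden positions are conditionally independent. Each falls in either half of its band with probability at least $\gamma^2/2$.

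Grow a *restricted branch* toward $x$ as follows. In a node $V$, take the best cut, excluding the cuts along $j$ with a threshold in a band $I_k$ for which $V\in\mathcal G_k$. Stop if the node is pure or no cut is allowed. Reveal the positions in $I_k$ when the branch first leaves $\mathcal G_k$, or when it stops. The branch cannot return to $\mathcal G_k$, since that family is closed under enlargement.

The allowed cuts and their class counts do not depend on the positions that are still hidden. If the true branch obeys the plan, then it coincides with the restricted branch, by induction on depth.

Just before revealing $I_k$, choose a largest separated set of trials $(V,k)$ on the restricted branch such that each of them satisfies three conditions:

1. $\gamma^2/4\le q(V)\le1-\gamma^2/4$;
2. at most $30\lambda/\gamma$ examples of $V$ lie in the band or between it and the nearby end of the side;
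3. at least $\gamma\lambda$ examples of $V$ lie in the band and in no smaller node of the set.

This choice uses only revealed information. Let $h_k$ be the size of the set. On $\mathcal E$, every separated set of trials satisfies the three conditions.

For each chosen trial, let $S$ be the sum of $Y-q(V)$ over the examples of $V$ that lie below the midpoint of $I_k$. Say that the trial *passes* if $|S|\le KU\sqrt{30\lambda/\gamma}$.

Reveal the positions in $I_k$ node by node, starting from the smallest chosen node. At each trial, $S$ is a known number plus at least $\gamma\lambda$ independent terms. These are bounded by 1, and their variances are bounded below by a positive constant. By the Berry–Esseen theorem, the trial passes with conditional probability at most $e^{-c_0}$, whatever the known number is.

The product, over the bands revealed so far, of $e^{c_0h_k}\mathbf 1\{\text{all trials of }I_k\text{ pass}\}$ is therefore a nonnegative supermartingale that starts from 1.

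On the event in the lemma, $\sum_k h_k\ge h$ and all trials pass. Indeed, if all examples of $V$ lie on one side of the midpoint, then $S=0$. Otherwise the midpoint induces a cut, which has $G\le KU$ because $V$ is quiet and $F$ is quadratic. Moreover, $|S|$ is at most $G$ times the square root of the number of examples in the smaller part. Markov's inequality completes the proof. □

Together the two steps show that one advancing face forces all the faces to advance. A *volume class* is an interval $(2^{-k-1},2^{-k}]$. If two nested boxes have volumes in the same class, their corresponding sides differ by a factor of less than 2.

**Lemma 5** *There is an $\varepsilon>0$ for which the following holds for each $L$-smooth $x$, outside a negligible event. In every $(m,L)$-approach of any face,*

1. *$|B'_m|<|B_1|/2$, and*
2. *all faces of $B_m'$ are within distance $2^{-\varepsilon m}$ of $x$.*

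**Proof** Assume $\mathcal E$ and the conclusion of Lemma 3, and let the approaching face be the lower end of side $i$. Take one quiet node for each of at least $m/2$ indices $t$, and group these nodes by volume class. Let $g$ be the number of groups. We first show that $g<\varepsilon_1m$ is negligible for a small constant $\varepsilon_1$.

Consider a group with at least four nodes. Let $r$ and $r'$ be the values of $r_t$ for its first and last node. In the last node, side $i$ is longer than $r/2$, while $D<8r'\le r/64$. So that side extends beyond $x_i+r/32$. No earlier node was therefore cut along $i$ in $(x_i,x_i+r/32]$.

To each band of attribute $i$ with $8r'\le2^{-k}\le r/64$, assign the family of boxes whose side $i$ begins at or before $x_i-8r'$. The nodes of the branch in this family precede the last node of the group. Different groups use different bands. We thus obtain a plan that the branch obeys.

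Every node of the group, except the first two and the last, forms a trial with the band of length $r_t$. By (a) and (c), that band has nominal size at least $2^m/(8\Lambda)$. The trials use distinct bands, so they are separated. Their number is at least $m/2-3g\ge m/4$.

The plan is determined by at most $2\varepsilon_1m$ powers of two. By (b), their exponents lie in a window of length $O(m)$, which has $O(\log n)$ possible positions. The number of plans is therefore at most $C\log n\cdot\exp(Cm\varepsilon_1\log(1/\varepsilon_1))$. For small $\varepsilon_1$, Lemma 4 and a union bound show that this case is negligible. Hence $g\ge\varepsilon_1m$, which implies claim 1.

Suppose now that claim 2 fails, say at the upper end of side $j$. Take one quiet node from every fourth group. This gives at least $\varepsilon_1m/4$ nodes $V_1\supset V_2\supset\cdots$, whose volumes decrease by factors of at least 8. Give $V_s$ the index $k$ for which the distance from $x_j$ to the upper end of its side $j$ lies in $(2^{1-k},2^{2-k}]$. All indices are at most $\varepsilon m+2$.

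For each index $k$ that occurs, take the last node with that index, and let $v_k$ be the least power of two exceeding its volume. Assign to the band $I_k$ of attribute $j$ the family of boxes of volume at least $v_k$. The branch obeys this plan, because a cut in $I_k$ would have brought the upper end to within $2^{1-k}$ of $x_j$.

Discard the last node of each index. Also discard each $V_s$ with $\ell_j(V_{s+1})<\ell_j(V_s)/2$; there are at most $\varepsilon m$ of these. The remaining nodes, with their indices, form a separated set of trials. Their bands have nominal size at least $2^{m-\varepsilon m-2}/\Lambda$. For small $\varepsilon$, there are at least $\varepsilon_1m/8$ of them.

The plan is determined by the set of indices and the set of the $v_k$. By (a) and (b), the exponents of the $v_k$ lie in a window of length $O(m)$. So there are at most $C\log n\cdot\exp(Cm\varepsilon\log(1/\varepsilon))$ plans. Choose $\varepsilon$ small compared with $c_0\varepsilon_1$, and apply Lemma 4 again. □

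## 5 Quadratic functions converge at a polynomial rate

It remains to show that approaches occur on the branch of a typical point. The first lemma is purely geometric. It says that a face rarely jumps close to a random point.

Let a box $B_0$ be partitioned recursively by finitely many axis-parallel cuts, and let $x\in B_0$. For a node $B$ on the branch of $x$, let $\delta_i(B)$ be the distance from $x_i$ to the nearer end of side $i$. Put
$$\Psi(B)=\sum_i\log_2\frac{\ell_i(B_0)}{\delta_i(B)} .$$
Define *milestones* $B_0,B_1,\dots$ as follows: $B_{t+1}$ is the first node after $B_t$ in which the distance from $x$ to some face is at most one eighth of its value in $B_t$.

**Lemma 6** *Let $x$ be uniform in $B_0$, let $J>0$, and put $M=\lfloor J/(60d)\rfloor$. With probability at least $1-8^d2^{-J/4}$, the following holds. If the branch has a node with $\Psi>J$, then the milestones $B_0,\dots,B_M$ exist and have $\Psi\le J$.*

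**Proof** For a node $B$, consider the dyadic subintervals of side $i$ of $B_0$ that contain $x_i$ and lie in side $i$ of $B$, at a distance of at least their own length from both ends. Let $Q_i$ be the longest of them. Then $|Q_i|\le\delta_i(B)\le4|Q_i|$. Put $Q=\prod_iQ_i$, so that $2^{\Psi(B)}\le|B_0|/|Q|$.

Call a cut a *round* if it changes $Q$. All points of $Q$ have the same history so far, and they follow the same branch until the next round. Given this history, $x$ is therefore uniform in $Q$.

A round along attribute $i$ at threshold $T$ replaces $Q_i$ by an interval $Q'_i$ with $|Q_i'|\ge\min(|Q_i|,|x_i-T|)/4$. The conditional mean of $(|Q_i|/|Q_i'|)^{1/2}$ is thus at most $4\sqrt2<8$. The same bound holds for $(\ell_i(B_0)/|Q_i|)^{1/2}$ at the root. After $r$ rounds, or at the leaf if there are fewer,
$$\mathbb E\,(|B_0|/|Q|)^{1/2}\le8^{d+r}.$$

From one milestone up to the node before the next, each $\delta_i$ falls by a factor of less than 8, so each $Q_i$ is halved at most four times. Each stretch between milestones therefore has at most $4d+1\le5d$ rounds. If the conclusion fails, then $|B_0|/|Q|>2^J$ after at most $5dM$ rounds. By Markov's inequality, this has probability at most $8^{d+5dM}2^{-J/2}\le8^d2^{-J/4}$. □

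The next lemma shows that little of the space is cut off in very small pieces. Put $\theta=1/(4\omega)$.

**Lemma 7** *Let $n^a\le L\le n^{1/5}$ for a fixed $a>0$, and let $x$ be uniform. It is negligible that the branch of $x$ passes from a node of nominal size greater than $L$ to a child of nominal size less than $L^\theta$.*

**Proof** Suppose that this happens at the node $B$. The child shares a face with $B$ and lies within the slab cut off from that face, so $w(B)<L^\theta$ for this face. It suffices to treat one face, say the lower end of side $i$, and one of the $O(\log n)$ volume classes for $B$.

Let $B^*$ be the first node of the branch in this class. Given the sample and $B^*$, the point $x$ is uniform in $B^*$. The descendants of $B^*$ in the same class form a chain, since no two of them can be disjoint.

Divide side $i$ of $B^*$ into equal intervals $I$ with $L^{2\theta}\le n|I||B^*|_i\le2L^{2\theta}$, and condition on the interval that contains $x_i$. Then $|I|\le2L^{2\theta-1}$ and $D(B)<2L^{-\theta}|I|$.

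The successive lower ends of side $i$ along the chain cut $I$ recursively. Apply Lemma 6 in dimension one to this partition, with $J=\theta\log_2L-1$. The branch of $x_i$ reaches $\Psi>J$ while only its lower end has moved. So, outside a negligible event, there are milestones $1,\dots,M$ with $\Psi\le J$ and $M=\lfloor J/60\rfloor$. They correspond to nodes $B_1,\dots,B_M$ of the chain that contain $x$.

Put $m=M-1$, $B_t'=B_{t+1}$, and $L'=2L^{2\theta}$. We check that these nodes form an $(m,L')$-approach. Their volumes and cross-sections are within a factor 2 of those of $B^*$, and $2^{-J}|I|\le D(B_t)\le|I|$. This gives (a) and (b). It also gives (c), because $L^\theta\le w(B_t)\le L'$ and $|I|\le L'^{-\omega}$.

All nodes of this approach lie in one volume class, contrary to claim 1 of Lemma 5. By Lemmas 1 and 5, the event is negligible. □

**Proof of Theorem 2** The density of $X$ is at most $2/\gamma$, so it suffices to prove claim 1 for a uniform point $x$. Put
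$$L_1=n^{1/5},\qquad L_{k+1}=L_k^{\theta/(400d^2\omega)}\quad(1\le k\le2d+1).$$
Let $B^k$ be the first node on the branch of $x$ with nominal size at most $L_k$. Discarding negligible events, we may assume that $\mathcal E$ holds and that, for all $k$, the point $x$ is $L_k$-smooth and $n|B^k|\ge L_k^\theta$. The last assumption uses Lemma 7.

Consider a *stage* $k\le2d+1$. Given the sample and $B^k$, the point $x$ is uniform in $B^k$. Apply Lemma 6 to the subtree of $B^k$, with $J=(\theta/4)\log_2L_k$. The node $B^{k+1}$ has $\Psi\ge\log_2(|B^k|/|B^{k+1}|)>J$. So, outside a negligible event, $M=\lfloor J/(60d)\rfloor$ steps from one milestone to the next take place before $B^{k+1}$, all with $\Psi\le J$.

At each of these milestones the volume is at least $2^{-J}|B^k|$, and every face satisfies
$$2^{3J}\le2^{-J}n|B^k|\le w\le n|B^k|\le L_k .$$
At most $J/\log_2\Lambda\le M/2$ of the steps reduce the volume by a factor greater than $\Lambda$. Among the other steps, $m_k=\lfloor M/(4d)\rfloor$ reduce the distance to one and the same face $\sigma_k$ by a factor of at least 8.

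Since $\Lambda^{m_k}\ge2^J$, these steps satisfy all the conditions of an $(m_k,L_k)$-approach, except possibly $D(B_1)\le L_k^{-\omega}$. In any case, the distance from $x$ to the face $\sigma_k$ of $B^{k+1}$ is at most $8^{-m_k}\le L_{k+1}^{-\omega}$.

There are $2d+1$ stages and $2d$ faces, so $\sigma_k=\sigma_{k'}$ for some $k<k'$. In stage $k'$ the remaining condition holds, because $L_{k+1}^{-\omega}\le L_{k'}^{-\omega}$. By Lemma 5, outside a negligible event, all sides of $B^{2d+2}$ have length at most $2^{1-\varepsilon m_{k'}}\le n^{-c}$.

Define $\beta_0$ by $n^{2\beta_0}=L_{2d+2}^\theta$. By (2), the node $B^{2d+2}$ holds more than $n^\beta$ examples, so it contains $B(x)$. On $\mathcal E$, every node with more than $n^\beta$ examples is split and has nominal size at least $\gamma n^\beta/3$. In particular, this holds for the parent of $B(x)$. Lemma 7, with $L=\gamma n^\beta/4$, gives $n|B(x)|\ge L^\theta$ outside a negligible event. This proves claim 1, with some exponent $c_1$.

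For claim 2, fix the sample and let $\Pi$ denote conditional expectation given the leaf of $X$. Norms are taken in $L^1$ of the law of $X$. On $\mathcal E$, we have $|\hat\eta-\Pi\eta|\le Cn^{-c}$ in every leaf of nominal size at least $n^{c_1}$.

Divide the cube into a grid of mesh $t=1/\lceil n^{c_1/2}\rceil$, and let $\bar\eta$ be the Lebesgue average of $\eta$ in each grid cube. Changing one coordinate at a time, Definition 1 gives $\|\eta-\bar\eta\|\le CAt^\alpha$. Since $\Pi$ is a contraction,
$$\|\Pi\eta-\eta\|\le2\|\eta-\bar\eta\|+\|\Pi\bar\eta-\bar\eta\| .$$
The functions $\Pi\bar\eta$ and $\bar\eta$ agree at $X$ unless $B(X)$ has a side longer than $n^{-c_1}$ or $X$ is within $n^{-c_1}$ of a grid hyperplane. Both events are negligible. Taking expectations proves claim 2. □

## 6 Gain ratio is not consistent

Gain ratio [17] is $GR=IG/\kappa$, where $IG$ is the information gain and $\kappa$ is the entropy of the sizes of the two parts. Its preference for uneven cuts is well known [6, 14]. We show that the conclusion of Lemma 7 fails for it, and that pruning cannot repair the damage.

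Let $X$ be uniform on the unit square. Outside the *core* $(1/4,3/4]^2$, put $\eta=p=2/5$. In the four quarters of the core, put $\eta=7/10$ and $\eta=1/10$ in a checkerboard pattern. This distribution is regular, so Theorem 2 applies to it.

By a *pruning* we mean a tree obtained by replacing subtrees with leaves, each leaf predicting its majority class. This includes the result of any rule for stopping early.

**Theorem 4** *For this distribution, let every impure node be split by a cut that maximizes $GR$ among the cuts along its attribute. The attribute may be chosen, and ties broken, in any way. There is a $c>0$ such that, with probability tending to 1, the error of every pruning exceeds the Bayes error by at least $c$.*

Since the attribute may be chosen freely, the theorem also covers the rule that admits only attributes of at least average gain [17].

**Proof** Assume $\mathcal E$, and use natural logarithms. Consider a node that contains the core. It holds $N\ge n/5$ examples. Both parts of every cut have mean class probability exactly $p$. Hence the node has frequency $p+o(1)$, and (1) gives $G^2\le C\log n$ for every cut. By Section 3, also $N\cdot IG\le C\log n$.

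Suppose that the smaller part $P$ of a cut holds $r$ examples. Then $N\kappa\ge r\log(N/r)$. If $r\le C\log^2n$, we have more precisely
$$N\kappa=(1+o(1))\,r\log n,\qquad N\cdot IG=r\,\bigl(\mathrm{KL}(q(P)\,\|\,p)+o(1)\bigr),$$
where KL is the binary Kullback–Leibler divergence.

Along each attribute, the cut that removes a single example therefore has $GR\ge(\log(5/3)-o(1))/\log n$. It follows that the chosen cut has $r\le C\log^2n$, and then that $\mathrm{KL}(q(P)\|p)>1/2$. On $[1/3,2/3]$ this divergence is less than $0.15$. Thus
$$q(P)\notin[1/3,\,2/3]. \tag{5}$$

Follow the larger child from the root, until the first node $B^*$ that does not contain $(1/8,7/8]^2$. By $\mathcal E$, each piece cut off on the way has width $o(1)$, so $B^*$ still contains the core.

If a pruning has a leaf on this path, that leaf predicts class 0 on the whole core. The excess error is then at least $1/20$. So consider a pruning that retains all the cuts on the path. One of the four faces has advanced by at least $1/8$, say the lower end of side 1. The other three cases are alike, and the estimates below hold for all four simultaneously.

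Sort the examples with $x_1\le1/4$ by $x_1$. Given the values of $x_1$, their pairs $(x_2,Y)$ are independent and identically distributed. Extend them to a two-sided infinite sequence. Call a term *central* if $x_2\in(1/4,3/4]$.

A *group* of a term $e$ is obtained by taking a finite run of consecutive terms that includes $e$, and keeping those whose $x_2$ lies in some interval containing $(1/4,3/4]$. Call $e$ *isolated* if it is central, has class 1, and each of its groups other than $\{e\}$ has frequency in $[1/3,2/3]$.

A term is isolated with some probability $\pi>0$. To see this, consider a one-sided sequence of terms. By the Glivenko–Cantelli theorem, there is an $R_0$ for which the following holds with probability at least $1/2$: every initial run, restricted to any such interval, satisfies $|N_1-pN|\le N/20+R_0$. With positive probability, $e$ is a central term of class 1 in the middle of $2R+1$ central terms of alternating classes, and the sequences beyond both ends satisfy this bound. For $R$ large compared with $R_0$, the term $e$ is then isolated.

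By the ergodic theorem, with probability tending to 1, at least $\pi n/10$ examples with $x_1\le1/8$ are isolated. Put $\xi=\pi/40$. With probability tending to 1, at most $2\xi n$ of the gaps between consecutive values of $x_1$ are shorter than $\xi/n$. So at least $\pi n/20$ of these isolated examples are preceded by a gap of length at least $\xi/n$.

Each such example $e$ is central, so it was removed from the path by a cut at the lower end of side 1. The examples of the removed piece form a group of $e$. By (5), this group is $\{e\}$. The piece is therefore a leaf of the pruning, and it predicts class 1.

Thresholds are attribute values of examples. Hence this leaf covers the product of the gap before $e$ and the interval $(1/4,3/4]$. These rectangles are disjoint, they have total area at least $\pi\xi/40$, and $\eta=2/5$ on them. The excess error is at least $\pi\xi/200$. □

## 7 Conclusion and future work

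Information gain, normalized distance, and gain ratio are all well-behaved in binary splitting, so well-behavedness does not determine whether the tree converges. Convexity and cumulativity are not assumed in Theorem 2 either. What the proof uses is that the function stays within a constant factor of $G^2$ in every sufficiently mixed node. The denominator of normalized distance preserves this property, while that of gain ratio does not.

The exponent in Theorem 2 is very small and deteriorates quickly with $d$. We make no claim about its best value. The proof also uses the lower bound on both class densities, so it does not cover noise-free targets.

Theorem 4 concerns gain ratio as the criterion for choosing thresholds. It does not cover subtree raising, minimum part sizes, or the revised treatment of numerical attributes in C4.5 [18]. Determining the best exponent for quadratic functions, and removing the noise assumption, are the natural next problems.
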